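# The Price of Other Hypotheses in Learning with a Known Monotone Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty's monotone theory learns, in polynomial time, every function of $n$ variables that has DNF size at most $n$ and a known monotone basis of size $t\le n$. It uses membership queries and equivalence queries with $\wedge\vee\wedge$ hypotheses. We determine the cost of every other shape of AND/OR hypothesis of depth at most 3, in the ranges below. For the worst basis we prove

1) If $t\le n^{1/30}$ and $n^\ell$ queries are allowed, $\ell\ge 15$, then DNF or CNF hypotheses of size $n^{\Theta(1+t/\ell)}$ are necessary and sufficient.

2) If the hypotheses are $\vee\wedge\vee$ circuits of size $n^k$, where $8\le k\le c\sqrt{\log n}$ for a constant $c>0$, then $2^{n^{\Theta(1/k)}}$ queries are necessary and sufficient for bases of size up to $n$.

All bounds count queries and ignore computation time. The lower bounds use no complexity assumptions.

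## 1 Introduction

For a set $A$ of assignments, let $\Lambda(A)$ be the class of functions that have a CNF in which every clause is false at some member of $A$. The set $A$ is called a monotone basis, or M-basis. The first theorem of the monotone theory [B95] says that $\Lambda(A)$ is learnable in time polynomial in $n$, $|A|$ and the DNF size of the target. The algorithm, called the $\Lambda$-algorithm, keeps one DNF for each member of $A$ and asks about their conjunction. So the target has a small formula of depth 2, while the hypotheses have depth 3.

It is natural to suspect that the extra level can be removed. For $|A|=1$ the algorithm is essentially Angluin's learner for monotone DNF [A88], which uses DNF hypotheses. Unate and Horn formulas can also be learned in their own representations with polynomially many queries [AFKS06]. Moreover, the published unconditional lower bounds that we know for DNF hypotheses either forbid membership queries [A90, HKSS12] or allow the hypothesis to be only slightly larger than the target [HR05].

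We show that the extra level cannot be removed and that its order cannot be reversed.

1. With polynomially many queries, multiplying out the hypotheses of the $\Lambda$-algorithm is the best way to reach depth 2, up to a constant factor in the exponent. This holds for the worst basis of each size up to $n^{1/30}$, and it is one end of a tight tradeoff between queries and hypothesis size.
2. For some basis of size at most $n$, polynomial size $\vee\wedge\vee$ hypotheses require $2^{n^{\Omega(1)}}$ queries. The exponent of $n$ in this bound is inversely proportional to the degree of the polynomial, and this dependence is tight.

Our lower bounds concern the classes $\Lambda(A)$. We make no claim about decision trees or about the CDNF-algorithm of [B95].

## 2 The Learning Model

The learner knows a class $C$ of functions on $\{0,1\}^n$ and must identify a target $g\in C$. A *membership query* returns the value of $g$ at a chosen point. An *equivalence query* names a hypothesis from a class $H$. It returns "yes" if the hypothesis computes $g$, and otherwise an arbitrary point where the two differ. The learner is finished when it receives "yes".

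Learners are deterministic and have unlimited computing power. We count queries of both kinds, in the worst case.

The size of a DNF or CNF is its number of terms or clauses. A $\vee\wedge\vee$ circuit is a disjunction of CNFs, which may share clauses, and its size is its number of gates. Fan-in is unbounded at all levels. We write $\Lambda(A,s)$ for the functions in $\Lambda(A)$ of DNF size at most $s$. Logarithms are to base 2.

## 3 Results

Let $A_t\subseteq\{0,1\}^n$ consist of the indicator vectors of $t$ disjoint blocks of $\lfloor n/t\rfloor$ variables.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $1\le t\le n^{1/30}$. If $\Lambda(A_t,n)$ is learnable with $Q$ queries, and each hypothesis is a DNF or a CNF of size at most $K$, then*
$$\log (nK)\cdot\log (nQ)\ \ge\ c\,t\log^2 n .$$

**Theorem 2.** *There is a constant $c>0$ such that for all large $n$ there is a set $A$ of at most $n$ assignments with the following property. For every integer $1\le k\le c\sqrt{\log n}$, learning $\Lambda(A,n)$ with $\vee\wedge\vee$ hypotheses of size at most $n^k$ requires at least $2^{n^{c/k}}$ queries.*

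**Theorem 3.** *Let $A$ be any set of $t\ge1$ assignments and let $s\ge 2$.*

1. *For every integer $\ell\ge1$, the class $\Lambda(A,s)$ is learnable with $O(n^2st\,(es)^\ell)$ queries and DNF hypotheses of size at most $3ns^{1+t/\ell}$.*
2. *If $s,t\le n$, then for every integer $1\le k\le n$ it is learnable with $2^{O(t^{1/k}\log^2 n)}$ queries and $\vee\wedge\vee$ hypotheses of size $O(n^{k+3})$.*

These theorems have the following consequences for large $n$.

**Result 1.** *Let $t\le n^{1/30}$ and $\ell\ge15$. The least size of DNF or CNF hypotheses with which $\Lambda(A_t,n)$ is learnable from $n^\ell$ queries is $n^{\Theta(1+t/\ell)}$. The upper bound holds for every basis of size $t$.*

**Proof.** The upper bound is Theorem 3(1) with parameter $\lfloor \ell/3\rfloor$. For the lower bound, the class contains a read-once DNF with $\lfloor n/2\rfloor$ terms of two literals each, so $K\ge\lfloor n/2\rfloor$. Now apply Theorem 1. $\Box$

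In particular, polynomially many queries and polynomial size hypotheses of depth 2 suffice for all bases of size $t$ if and only if $t$ is bounded. For $t=\lfloor n^{1/30}\rfloor$, one of $K$ and $Q$ must be $2^{\Omega(n^{1/60})}$.

The closest earlier tradeoff is due to Hellerstein, Kletenik, Sellie and Servedio [HKSS12]. Sharpening [A90], they showed for $17\le k\le\sqrt{n/(2\log n)}$ that learning polynomial size DNF with DNF hypotheses of size $2^{n/k}$ takes $n^k$ equivalence queries. Their hard targets are monotone, and so become easy when membership queries are allowed. With membership queries, Hellerstein and Raghavan [HR05] ruled out hypotheses with $s^{1+\epsilon}$ terms for $s$-term targets, for some $\epsilon<1$ and sufficiently large $s$. Feldman [F09] proved NP-hardness of proper PAC learning of DNF with membership queries, which bounds time rather than queries.

**Result 2.** *Let $A$ and $c$ be as in Theorem 2, and let $8\le k\le c\sqrt{\log n}$ be an integer. The number of queries needed to learn $\Lambda(A,n)$ with $\vee\wedge\vee$ hypotheses of size $n^k$ is $2^{n^{\Theta(1/k)}}$. The upper bound holds for every basis of size at most $n$.*

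**Proof.** Use Theorem 2, and Theorem 3(2) with parameter $k-4$. In this range $\log^2n=o(n^{1/k})$. $\Box$

**Result 3.** *Among the shapes of AND/OR circuits of depth at most 3, only $\wedge\vee\wedge$ allows every $\Lambda(A,n)$ with $|A|\le n$ to be learned with polynomially many queries and polynomial size hypotheses.*

**Proof.** The $\Lambda$-algorithm uses this shape. Every other shape is a special case of $\vee\wedge\vee$, so Theorem 2 applies. $\Box$

The lower bounds pass to the larger class of all polynomial size DNF. In particular they give a negative answer to the question in [HPRW96] of whether DNF has polynomial certificates. For that class too, polynomially many $\wedge\vee\wedge$ hypotheses of polynomial size suffice [BCGKT96]. Our theorems place the obstruction inside a class that is learnable in polynomial time, and measure it in terms of the basis.

Section 4 collects the tools. Sections 5, 6 and 7 prove Theorems 1, 2 and 3. One probabilistic lemma is proved in the Appendix.

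## 4 The Tools

Write $x\le_a y$ if $y$ differs from $a$ wherever $x$ does. An *$a$-term* is a term all of whose literals are false at $a$. A function is *$a$-monotone* if it is a disjunction of $a$-terms.

The function $\mathcal M_a(f)$ is 1 at $y$ if $f(x)=1$ for some $x\le_a y$. It is a disjunction of $a$-terms, one for each $\le_a$-minimal positive point of $f$. A positive point $y$ of $f$ is a *local $a$-minimum* if flipping any one bit in which $y$ differs from $a$ makes $f$ zero.

**Lemma 1.**

1. $f\in\Lambda(A)$ iff $f=\bigwedge_{a\in A}F_a$ for some $a$-monotone functions $F_a$, iff $f=\bigwedge_{a\in A}\mathcal M_a(f)$.
2. A function of DNF size $s$ has at most $s$ local $a$-minima.
3. If a satisfiable term $T$ implies a disjunction of $a$-terms, then $T$ contains all literals of one of them.

**Proof.** Part 1 is Lemmas 3 and 4 of [B95], and part 2 follows from Proposition A there. For part 3, satisfy $T$ and set all other variables as in $a$. One of the $a$-terms is now true. Its literals are false at $a$, so they belong to $T$. $\Box$

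The next two lemmas are the two directions of the certificate method of [H95, HPRW96].

**Lemma 2.** Let $f\notin H$. Suppose a random $g\in C$ satisfies $\Pr[g(x)\ne f(x)]\le\epsilon$ for every $x$. Then learning $C$ with hypotheses from $H$ requires at least $1/\epsilon$ queries.

**Proof.** Answer the first $q<1/\epsilon$ queries according to $f$. Since $f\notin H$, no answer is "yes". With positive probability $g$ agrees with $f$ on the at most $q$ points involved, and then all the answers are legal for the target $g$. $\Box$

A function is *$q$-consistent* with $C$ if on every set of at most $q$ points it agrees with some member of $C$.

**Lemma 3.** If every function that is $q$-consistent with $C$ lies in $H$, then $C$ is learnable with $q\log|C|+1$ queries and hypotheses from $H$.

**Proof.** Let $\varphi$ be the majority vote of the remaining candidates. If $\varphi\in H$, ask it as an equivalence query. Otherwise ask membership queries on at most $q$ points on which no member of $C$ agrees with $\varphi$. Unless we are finished, we have found a point where the target differs from $\varphi$, and this eliminates at least half of the candidates. The last candidate lies in $C\subseteq H$. $\Box$

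Both constructions use the next two lemmas. Suppose a set $U$ is partitioned into parts of size $w$, called *lines*. A set $Y\subseteq U$ *spoils* the partition if it contains at least $w/2$ points of some line.

**Lemma 4.** Let $w\ge8$ be even, $t\ge1$, $b\ge(tw)^2$ and $U=[w]\times\mathbb Z_b$. Let $\mathcal N$ be a family of at most $|U|$ subsets of $U$, each of size at most $t$. There are $t$ partitions of $U$ into lines such that

1. every set of size at most $tw/64$ spoils fewer than $t/2$ of them, and
2. every line meets every member of $\mathcal N$ in at most 5 points.

**Proof.** Choose independent uniform $r_{i,j}\in\mathbb Z_b$. The lines of the $i$-th partition are $\{(j,y+r_{i,j}):j\in[w]\}$ for $y\in\mathbb Z_b$.

Fix $Y$ with $|Y|\le tw/64$. A given line has at least $w/2$ points in $Y$ with probability at most $2^w(|Y|/b)^{w/2}\le b^{-w/4}$. So the partitions are spoiled independently, each with probability at most $b^{1-w/4}\le b^{-w/8}$. There are at most $(wb+1)^{tw/64}\le b^{tw/32}$ sets $Y$. Hence part 1 fails with probability at most
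$$b^{tw/32}\,2^t\,b^{-tw/16}=(2b^{-w/32})^t<3/4 .$$

A given line has at least 6 points in a given member of $\mathcal N$ with probability at most $(t/b)^6\le b^{-3}$. There are at most $tb\cdot wb\le b^{5/2}$ such pairs. So part 2 fails with probability at most $b^{-1/2}\le1/8$. $\Box$

The *density* of $Y\subseteq U$ is $|Y|/|U|$. We use random terms to tell sparse sets from dense ones, as Angluin's approximate fingerprints do [A90].

**Lemma 5.** Let $\ell\ge2$ and $r\ge1$ be integers and let $R=2\cdot4^r|U|$. There is a random list $T_1,\dots,T_R$ of subsets of $U$ such that

1. in every outcome, each set of density at most $1/\ell$ is disjoint from some $T_\rho$, and
2. a fixed set of density at least $\theta$ is disjoint from some $T_\rho$ with probability at most $2R(1-\theta)^{\ell r}$.

**Proof.** Form each $T_\rho$ from $\ell r$ independent uniform points. It misses a set of density at most $1/\ell$ with probability at least $4^{-r}$. So part 1 fails with probability at most $2^{|U|}e^{-2|U|}\le 1/2$. Condition on part 1. This at most doubles the union bound for part 2. $\Box$

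For a finite set $\Omega$, a *box* in $\Omega^m$ is a product $E_1\times\dots\times E_m$. A point $x\in X\subseteq\Omega^m$ is *$\gamma$-exposed* if, for every $i$, replacing $x_i$ by a uniform element of $\Omega$ gives a point outside $X$ with probability at least $\gamma$.

**Lemma 6.** Let $X\subseteq\Omega^m$ be the complement of a union of at most $K$ boxes. Let $r,W$ be positive integers with $m\ge 8rW/\gamma$. Then the $\gamma$-exposed points of $X$ have uniform measure at most $2^{-r}+2Ke^{-W}/\gamma$.

**Proof.** See the Appendix. $\Box$

## 5 Hypotheses of Depth 2

We construct a function $f$ that has no small DNF or CNF, and a random $g\in\Lambda(A_t,n)$ that rarely differs from $f$ at any given point. On certain sparse inputs, a term of $f$ must pay separately for each member of the basis. In $g$, one random term serves all of them.

### 5.1 The Construction

Let $\nu=n^{1/30}$, and let $w$ be the largest even integer not exceeding $\log\nu$. Let $b$ be the power of two with $(tw)^2\le b<2(tw)^2$. Take $U$ and partitions $\Pi_1,\dots,\Pi_t$ from Lemma 4, with $\mathcal N$ empty. Let $\ell$ be a power of two with $2\le\ell\le b$, and divide $U$ into *bins* of size $\ell$.

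Write $A_t=\{a_1,\dots,a_t\}$. Inside the $i$-th block choose variables $x_{i,p}$ for $p\in U$, and let $X_i=\{p:x_{i,p}=1\}$. Our functions depend only on these $N=twb\le\nu^4$ variables.

A *collision* is a term $x_{j,p}\,x_{j',p'}$ where $p\ne p'$ lie in the same bin. We allow $j=j'$. Let $F_i$ be the disjunction of

- the terms $\bigwedge_{p\in S}\bar x_{i,p}$, where $S$ consists of $w/2$ points of a line of $\Pi_i$, and
- the collisions with $j,j'\ne i$.

Take $T_1,\dots,T_R$ from Lemma 5 with $r=w$, so that $R\le2\nu^6$. Define
$$G_i=F_i\vee\bigvee_{\rho}\bigwedge_{p\in T_\rho}\bar x_{i,p},\qquad f=\bigwedge_iF_i,\qquad g=\bigwedge_iG_i .$$

### 5.2 Proof of Correctness

**Proposition A.** Always $g\in\Lambda(A_t,n)$, and $\Pr[g(x)\neq f(x)]<n2^{-\ell w}$ for every $x$.

**Proof.** Every term of $G_i$ is an $a_i$-term, so $g\in\Lambda(A_t)$. Each $G_i$ has at most $b2^w+N^2+R\le2\nu^8$ terms. We cover each positive point $x$ of $g$ by a term that implies $g$.

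Suppose $x$ satisfies a collision in blocks $j,j'$. This collision is a term of $G_i$ for all $i\ne j,j'$. Conjoin it with a term of $G_j$ and a term of $G_{j'}$ that $x$ satisfies.

Otherwise $\bigcup_iX_i$ has at most one point in each bin, so it is disjoint from some $T_\rho$. Use the term $\bigwedge_i\bigwedge_{p\in T_\rho}\bar x_{i,p}$.

In total we have used at most $N^2(2\nu^8)^2+R\le n$ terms.

Since $f$ implies $g$, they can differ only at a point where some $F_i$ is 0. Fix such a point and such an $i$. Then $X_i$ contains more than half of every line of $\Pi_i$, so it has density more than $1/2$. By Lemma 5, $G_i$ is 1 at this point with probability at most $2R2^{-\ell w}<n2^{-\ell w}$. $\Box$

**Proposition B.** Every DNF and every CNF for $f$ has size at least $e^{tw/(64\ell)}$.

**Proof.** Form $Z$ by choosing one uniform point from each bin independently, and set $X_1=\dots=X_t=Z$. Since $Z$ has density at most $1/2$, each $\Pi_i$ has a line with at least $w/2$ points outside $Z$. So this input is always positive.

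Let $T$ be a term that implies $f$ and accepts one of these inputs. These inputs satisfy no collision. So by Lemma 1(3), $T$ contains a term of the first kind from every $F_i$. Therefore the set
$$Y=\{p:\ \bar x_{i,p}\text{ occurs in }T\text{ for some }i\}$$
spoils all $t$ partitions, and $|Y|>tw/64$. The probability that $T$ accepts is at most
$$\Pr[Z\cap Y=\emptyset]=\prod_{\text{bins }B}\Big(1-\frac{|Y\cap B|}{\ell}\Big)\le e^{-tw/(64\ell)} .$$
This proves the bound for DNF.

For CNF, consider the inputs in which $X_1$ has exactly $w/2+1$ points on each line of $\Pi_1$, and all other variables are 0. There are at least $2^b$ of them. Each is negative, and becomes positive when any of its ones is changed to zero. So if such an input falsifies a clause of a CNF for $f$, the negated variables of that clause are exactly the ones of the input. The CNF therefore has at least $2^b\ge e^{tw/(64\ell)}$ clauses. $\Box$

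### 5.3 The Number of Queries

Given a learner as in Theorem 1, let $\ell$ be the least power of two with $\ell w\ge\log(nQ)$. Then $2\le\ell<2\log(nQ)/w$. Recall that $w=\Theta(\log n)$.

If $\ell>b$, then $\log(nQ)>tw/2$, and the theorem follows from $\log(nK)\ge\log n$.

Otherwise the construction applies, and the error in Proposition A is less than $1/Q$. By Lemma 2, $f$ must be an allowed hypothesis. Proposition B gives
$$\ln K\ge\frac{tw}{64\ell}>\frac{tw^2}{128\log(nQ)} .$$
This proves Theorem 1. $\Box$

## 6 Hypotheses of the Form $\vee\wedge\vee$

The hard inputs of Section 5 are easy for $\vee\wedge\vee$ circuits, because "there is no collision" is a small CNF that implies $f$. We now replace collisions by conflicts between different pieces of the input, so that a single piece can be dense without causing a conflict. Each piece also carries an address, which selects one of many partitions.

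We first defeat CNFs with at most $d$ negative literals in each clause. Section 6.3 removes this restriction.

### 6.1 The Construction

Let $d\ge1$. Let $h\ge4^{d+1}$ be a power of two that exceeds a sufficiently large absolute constant. Take an alphabet $\Sigma$ of size $h^{26}$, and put
$$m=h^4,\qquad w=h^2,\qquad \Delta=4h^{16},\qquad \tau=|\Sigma|^{2d},\qquad b=(\tau w)^2,\qquad U=[w]\times\mathbb Z_b .$$
All of these have size $h^{O(d)}=2^{O(\log^2h)}$.

Fix a graph on $U$, with loops allowed, in which every vertex has at most $\Delta$ neighbours and any two sets of density at least $h^{-8}$ are joined by an edge. To see that one exists, join each $p$ to its images under $2h^{16}$ random permutations. A given pair of sets is not joined with probability at most $e^{-2|U|}$, and there are at most $4^{|U|}$ pairs.

Apply Lemma 4 with $\tau$ in place of $t$ and with $\mathcal N$ the family of neighbourhoods. This gives partitions $\Pi_v$ indexed by the words $v\in\Sigma^{2d}$.

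The input has $m$ *pieces*. Piece $i$ has *address* variables $\alpha_{i,j,\sigma}$ for $j\in[2d]$, $\sigma\in\Sigma$, and *data* variables $u_{i,p}$ for $p\in U$. We identify its data with the set $\{p:u_{i,p}=1\}$. The address *spells* a word $v$, possibly a partial one, if its ones are exactly the $\alpha_{i,j,v_j}$ for which $v_j$ is defined. A *conflict* is a term $u_{i,p}\,u_{i',p'}$ with $i\ne i'$ and $p$ adjacent to $p'$.

For $i\in[m]$ and $v\in\Sigma^{2d}$, let $F_{i,v}$ be the disjunction of

- the literals $\bar\alpha_{i,j,v_j}$ and $\alpha_{i,j,\sigma}$, for all $j$ and all $\sigma\ne v_j$,
- the terms $\bigwedge_{p\in L}\bar u_{i,p}$, for the lines $L$ of $\Pi_v$, and
- the conflicts between two pieces other than $i$.

Thus $F_{i,v}=0$ exactly when piece $i$ spells $v$, its data meets every line of $\Pi_v$, and the other pieces have no conflict among themselves.

Take $T_1,\dots,T_R$ from Lemma 5 with $\ell=h^4$ and $r=1$. Define
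$$G_{i,v}=F_{i,v}\vee\bigvee_\rho\bigwedge_{p\in T_\rho}\bar u_{i,p},\qquad F=\bigwedge_{i,v}F_{i,v},\qquad G=\bigwedge_{i,v}G_{i,v}.$$
Let $a_{i,v}$ be the assignment in which piece $i$ spells $v$ and has data $U$, while all other pieces are zero. Every term of $G_{i,v}$ is an $a_{i,v}$-term.

### 6.2 Proof of Correctness

**Proposition C.** The function $G$ always has a DNF with $h^{O(d)}$ terms, each with at most 6 positive literals. Also $\Pr[G(x)\ne F(x)]\le2^{-h}$ for every $x$.

**Proof.** We first cover the positive points of $G_i=\bigwedge_vG_{i,v}$, according to the address of piece $i$.

- If some coordinate $j$ has two ones, use these two positive literals.
- If some coordinate $j$ has no one, use $\bigwedge_\sigma\bar\alpha_{i,j,\sigma}$.
- Otherwise the address spells a full word $v$. The term $\bigwedge_j\bigwedge_{\sigma\ne v_j}\bar\alpha_{i,j,\sigma}$ implies $G_{i,v'}$ for every $v'\ne v$. Conjoin it with a satisfied term of $G_{i,v}$.

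This gives a DNF for $G_i$ with $h^{O(d)}$ terms, each with at most 2 positive literals.

Now let $G(x)=1$. If $x$ satisfies a conflict between pieces $i$ and $i'$, conjoin this conflict with satisfied terms of $G_i$ and $G_{i'}$. The result implies $G$.

If $x$ satisfies no conflict, then there is an $i$ such that the data of every other piece has density less than $h^{-8}$. The union of those data sets has density at most $h^{-4}$, so it misses some $T_\rho$. Conjoin $\bigwedge_{i'\ne i}\bigwedge_{p\in T_\rho}\bar u_{i',p}$ with a satisfied term of $G_i$. This also implies $G$, and the first claim follows.

Finally, $F$ implies $G$. If $F_{i,v}(x)=0$, the data of piece $i$ has density at least $1/w$. By Lemma 5,
$$\Pr[G_{i,v}(x)=1]\le16|U|e^{-h^2}\le2^{-h}.\qquad\Box$$

We now define a hard distribution $\mu$. Let $\Omega$ be the set of partial words in which exactly $d$ of the $2d$ coordinates are defined. The addresses spell independent uniform members of $\Omega$. Independently of them, the data variables receive a conflict-free assignment with probability proportional to $\lambda^{\text{number of ones}}$, where $\lambda=h^{-23}$. No address spells a full word, so $F=1$ on the support of $\mu$.

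We use two properties of the data.

1. Any $j$ given data variables are all 1 with probability at most $\lambda^j$. Indeed, setting them to 0 is an injection that divides the weight by $\lambda^j$.
2. Call $p$ *blocked* for piece $i$ if it is adjacent to a data point of another piece. Given the other pieces, the data of piece $i$ contains no blocked point, and contains each unblocked point independently with probability $\eta=\lambda/(1+\lambda)\ge\lambda/2$.

**Proposition D.** Let $\Phi$ be a CNF that implies $F$ and has at most $2^h$ clauses, each with at most $d$ negative literals. Then $\Pr_\mu[\Phi=1]<2^{-h}$.

**Proof.** Call piece $i$ of an input *fragile* if, for at least a $1/h$ fraction of the $\omega\in\Omega$, changing its address to $\omega$ gives an input that $\Phi$ rejects. Steps 1 to 3 show that a given piece $i$ is fragile with high probability. Step 4 combines the pieces.

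*Step 1: few points are blocked.* Fix a line $L$. At most $mw\Delta$ variables can block a point of $L$, and each blocks at most 5 of its points by Lemma 4(2). Since $mw\Delta\lambda=4/h\le1/2$, property 1 shows that at least $w/2$ points of $L$ are blocked with probability at most $2^{-w/10}$. So, except with probability $\tau b\,2^{-h^2/10}$, every line of every $\Pi_v$ has fewer than $w/2$ blocked points.

Fix all pieces other than $i$ so that this holds. Let $D$ be the random data of piece $i$.

*Step 2: finding clauses.* We reveal parts of $D$, and keep the set $Y$ of points that have been revealed to lie outside $D$. Initially $Y$ is empty. Go through the words $v\in\Sigma^{2d}$ in a fixed order. Skip $v$ if the current $Y$ spoils $\Pi_v$. Otherwise perform the following *trial*.

Let $V$ be the set of unblocked points outside $Y$. Then $D\subseteq V$, and $V$ meets every line of $\Pi_v$. Let $y$ be the input in which piece $i$ spells $v$ and has data $V$. We have $F_{i,v}(y)=0$, so $y$ falsifies a clause of $\Phi$. Take the first such clause.

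The negated variables of this clause are ones of $y$. Those in piece $i$ involve a set $J$ of address coordinates and a set $S\subseteq V$ of data points, with $|J|,|S|\le d$. By a fixed rule, choose $\omega(v)\in\Omega$ to be the restriction of $v$ to some $d$ coordinates that include $J$. Reveal $D\cap S$ and add $S\setminus D$ to $Y$. The trial *succeeds* if $S\subseteq D$.

Each point of $S$ was either unrevealed or already known to lie in $D$. So each trial succeeds with probability at least $\eta^d$, whatever happened before.

Suppose the trial succeeds, and consider the input in which piece $i$ spells $\omega(v)$ and has data $D$. It lies below $y$ coordinatewise, and it is 1 on every negated variable of the clause. So it falsifies the clause, and $\Phi$ rejects it. This way of transferring a falsified clause comes from the method of limits [HJP95].

*Step 3: counting addresses.* At the end $|Y|\le d\tau\le\tau w/64$. The final $Y$ spoils the partition of every skipped word. So by Lemma 4(1) there are more than $\tau/2$ trials.

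Call $\omega\in\Omega$ *popular* if $\omega(v)=\omega$ in at least $z=|\Sigma|^d/4^{d+1}$ trials. Since $|\Omega|\le4^d|\Sigma|^d$, the unpopular addresses account for at most $\tau/4$ trials. Each address accounts for at most $|\Sigma|^d$ trials. Hence there are at least $|\Sigma|^d/4\ge|\Omega|/h$ popular addresses.

The address $\omega(v)$ is chosen before the outcome of its trial is revealed. So the probability that a fixed $\omega$ receives $z$ trials, and that the first $z$ of them all fail, is at most
$$(1-\eta^d)^z\le\exp\big(-(\eta|\Sigma|/16)^d\big)\le e^{-h^2}.$$
If every popular address has a successful trial, then piece $i$ is fragile. A union bound now shows that all $m$ pieces are fragile, except with probability at most
$$m\big(\tau b\,2^{-h^2/10}+|\Omega|e^{-h^2}\big)\le2^{-2h}.$$

*Step 4: combining the pieces.* Fix the data of all pieces. The address tuples that falsify a given clause form a box in $\Omega^m$, possibly empty. So the set $X$ of accepted tuples is the complement of a union of at most $2^h$ boxes. If an accepted input has all its pieces fragile, then its address tuple is a $(1/h)$-exposed point of $X$.

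Apply Lemma 6 with $r=2h$ and $W=3h$, which is allowed because $m\ge48h^3$. Averaging over the data gives
$$\Pr_\mu[\Phi=1]\le2^{-2h}+2^{-2h}+2h\,2^he^{-3h}<2^{-h}.\qquad\Box$$

### 6.3 The Number of Queries

Let $C_0$ be an absolute constant such that $h^{C_0d}$ bounds the number of variables, the number of assignments $a_{i,v}$, and the number of terms in Proposition C. Given $k$, let $d=8k$, and let $h$ be the largest power of two with $h^{C_0d}\le n^{1/7}$. Then $h>\frac12 n^{1/(56C_0k)}$. If $c$ is small enough, $k\le c\sqrt{\log n}$ and $n$ is large, then $h$ meets the requirements of Section 6.1, and moreover $h\ge n^{c/k}$ and $2^h\ge n^k$.

Replace each variable by the disjunction of its own group of $M=\lfloor n^{1/7}\rfloor$ new variables, and add unused variables to reach $n$. This turns $F$ and $G$ into functions $f$ and $g$. Repeat each bit of $a_{i,v}$ across its group, and put zeros on the unused variables. Call the resulting set of assignments $A^{(k)}$.

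Disjunction is monotone, so $g\in\Lambda(A^{(k)})$ by Lemma 1(1). By Proposition C, the DNF size of $g$ is at most $n^{1/7}M^6\le n$, and $g$ differs from $f$ at any given point with probability at most $2^{-h}$.

Suppose $f$ has a $\vee\wedge\vee$ circuit of size at most $n^k$. Keep one random variable from each group and set all other variables to 0. This turns $f$ back into $F$. A clause with more than $d$ negative literals becomes true unless all of its negated variables are kept, which has probability at most $M^{-d}<n^{-k}$. So some restriction makes all such clauses true.

Under this restriction, $F$ is a disjunction of at most $2^h$ CNFs to which Proposition D applies. Together they accept a set of $\mu$-measure less than 1. This contradicts the fact that $F=1$ on the support of $\mu$.

By Lemma 2, at least $2^h\ge2^{n^{c/k}}$ queries are needed to learn $\Lambda(A^{(k)},n)$. Let $A$ be the union of the sets $A^{(k)}$ over all $k\le c\sqrt{\log n}$. Then $|A|\le n$ and $\Lambda(A^{(k)},n)\subseteq\Lambda(A,n)$. This proves Theorem 2. $\Box$

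## 7 The Matching Upper Bounds

We have $\log|\Lambda(A,s)|\le2ns$. So by Lemma 3 it is enough to find small representations of the $q$-consistent functions.

**Proposition E.** Let $1\le\ell\le L$ be integers and let $\varphi$ be $q$-consistent with $\Lambda(A,s)$, where
$$q\ge(s+1)(n+1)+t(esL/\ell)^\ell .$$

1. We have $\varphi=\bigwedge_{a\in A}F_a$, where each $F_a$ is a disjunction of at most $s$ $a$-terms.
2. Every list of $sL$ positive points of $\varphi$ has a sublist of length $L$ such that, for each $a\in A$, any $\ell$ or fewer of its points satisfy a common term of $F_a$.

**Proof.** Let $F_a=\mathcal M_a(\varphi)$. Suppose $\varphi$ has $s+1$ positive points that are $\le_a$-minimal. Any function that agrees with $\varphi$ on these points and their neighbours has $s+1$ local $a$-minima. By Lemma 1(2), this contradicts consistency. So $F_a$ has at most $s$ terms.

Clearly $\varphi$ implies each $F_a$. Suppose $\varphi(y)=0$ while $F_a(y)=1$ for all $a$. Choose a positive point $x_a\le_a y$ for each $a$. By Lemma 1(1), no member of $\Lambda(A)$ agrees with $\varphi$ on these $t+1$ points. This proves part 1.

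The *$a$-meet* of a nonempty set of points is the point that differs from $a$ exactly where all of them do. A term satisfied by all the points is satisfied by their $a$-meet. Conversely, an $a$-term satisfied by the $a$-meet is satisfied by all the points.

Given the list, take the $a$-meets of all its nonempty sublists of length at most $\ell$, for all $a\in A$. These are at most $t(esL/\ell)^\ell$ points, and they include the list itself. Some DNF with at most $s$ terms agrees with $\varphi$ on them. One of its terms accepts $L$ members of the list, and therefore also accepts their meets. So the $a$-meet of any $\ell$ or fewer of these members is a positive point of $\varphi$, and it satisfies a term of $F_a$. Those members then satisfy the same term. $\Box$

We also use the standard greedy covering bound. Let $\mathcal P$ be a family of functions that imply $\varphi$. Suppose that for every distribution $\mu$ on the positive points of $\varphi$, some $P\in\mathcal P$ has $\mu(P)\ge\delta$. Then $\varphi$ is a disjunction of at most $j$ members of $\mathcal P$, for any $j$ with $2^ne^{-\delta j}<1$.

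### 7.1 DNF Hypotheses

Take $L=\ell$, so that $q=O(nt(es)^\ell)$ suffices. Let $\mathcal P$ consist of the at most $s^t$ conjunctions of one term from each $F_a$.

Draw $s\ell$ independent points from $\mu$. By Proposition E, some $\ell$ of them always satisfy a common member of $\mathcal P$. Therefore
$$1\le\binom{s\ell}{\ell}\sum_{P\in\mathcal P}\mu(P)^\ell\le(es)^\ell s^t\max_P\mu(P)^\ell .$$
So we may take $\delta=1/(es^{1+t/\ell})$, and $\varphi$ has a DNF with at most $\lceil2ns^{1+t/\ell}\rceil$ terms. Lemma 3 gives Theorem 3(1). $\Box$

### 7.2 Hypotheses of the Form $\vee\wedge\vee$

Take
$$\ell=\lceil(2t)^{1/k}\ln s\rceil,\qquad L=\ell+\lceil kt\log s\rceil .$$
Then $q=2^{O(t^{1/k}\log^2n)}$ suffices. Let $\mathcal P$ consist of the functions $\bigwedge_aP_a$, where $P_a$ is a disjunction of $k$ terms of $F_a$, with repetition allowed. There are at most $s^{kt}$ such functions. Each implies $\varphi$ and has a CNF with at most $tn^k$ clauses.

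Draw $sL$ independent points from $\mu$, and let $I$ be the sublist given by Proposition E. Let $I'$ be a nonempty sublist of $I$. Any $\ell$ independent uniform members of $I'$ satisfy a common term of $F_a$. So some term of $F_a$ accepts a fraction of $I'$ that is at least
$$s^{-1/\ell}\ge1-\frac{\ln s}{\ell}\ge1-(2t)^{-1/k}.$$
Applying this $k$ times, each time to the points not yet accepted, we obtain a $P_a$ that rejects at most $L/(2t)$ members of $I$. Hence some member of $\mathcal P$ always accepts at least $L/2$ of the sampled points.

A fixed $P$ with $\mu(P)\le1/(22s)$ accepts that many points with probability at most $(2e/22)^{L/2}\le2^{-L}$, by the Chernoff bound. Since $s^{kt}2^{-L}<1$, some $P$ has $\mu(P)>1/(22s)$.

So $\varphi$ is a disjunction of at most $22ns$ members of $\mathcal P$. This is a $\vee\wedge\vee$ circuit of size $O(n^{k+3})$, and Lemma 3 gives Theorem 3(2). $\Box$

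## 8 Appendix

We prove Lemma 6. The lemma is related to the bound on isolated solutions of a CNF in [PPZ99]. The walk below follows the idea of Razborov's encoding proof of the switching lemma [R95].

Call a box $\prod_lE_l$ *light* if $\sum_l(1-|E_l|/|\Omega|)\le W$. The given boxes that are not light have total measure at most $Ke^{-W}$. From now on, "light box" means a light box among the given ones. Let $p$ be the measure of the $\gamma$-exposed points, and put $\theta=1/(2W)$.

Choose independent uniform $x,x'\in\Omega^m$. Choose $I\subseteq[m]$ by including each index independently with probability $\theta$. Let $z$ agree with $x'$ on $I$ and with $x$ elsewhere.

Call $i\in I$ *stuck* if some light box has $z_i\in E_i$, and $x_l,z_l\in E_l$ for all $l\ne i$. Let $Z$ be the number of stuck indices if $x$ is exposed, and let $Z=0$ otherwise. We bound $\mathbb E Z$ from both sides.

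**The lower bound.** Fix $i$. The point obtained from $x$ by replacing $x_i$ with $x'_i$ is uniform. So with probability at least $\gamma p-Ke^{-W}$, the point $x$ is exposed and the modified point lies in a light box. Fix $x$, $x'_i$ and such a box. Then $i\in I$ with probability $\theta$. Independently, the probability that $z_l\notin E_l$ for some $l\ne i$ is at most $\theta W=1/2$. Hence
$$\mathbb EZ\ge\frac{\theta m}{2}\big(\gamma p-Ke^{-W}\big).\tag{1}$$

**The upper bound.** Suppose $x\in X$, and walk from $y=z$ toward $x$ as follows. While $y$ lies in a light box, take the first such box, take the first $l$ with $x_l\notin E_l$, and set $y_l$ to $x_l$.

Such an $l$ exists because $x$ lies in no box. It belongs to $I$ and has not been used before, because $y_l\ne x_l$. As long as a stuck index has not been used, $y$ remains in the box that makes it stuck. So the walk has at least $Z$ steps.

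Now condition on $z$. The set $I$ keeps its distribution, and the $x_l$ for $l\in I$ are independent and uniform. The first $j$ steps of the walk are described by $j$ pairs $(l,x_l)$ with distinct indices. The earlier pairs determine the current box, and this box allows at most $W|\Omega|$ values for the next pair. Each description occurs with probability at most $(\theta/|\Omega|)^j$. Therefore $\Pr[Z\ge j]\le(\theta W)^j=2^{-j}$. Also $\Pr[Z\ge1]\le p$, so
$$\mathbb EZ\le rp+2^{-r}.\tag{2}$$

Put $B=\gamma m/(8W)$, so that $B\ge r\ge1$ and $\theta m/2=2B/\gamma$. By (1) and (2),
$$Bp\le2^{-r}+\frac{2B}{\gamma}Ke^{-W}.$$
Dividing by $B$ proves the lemma. $\Box$
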